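\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Alg}{\mathtt{Alg}}
\newcommand{\Opt}{\mathtt{Opt}}
\newcommand{\WFA}{\mathtt{WFA}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On the Optimal Strict Ratio and Additive Constant\\
of Deterministic $k$-server Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $k$-server problem with servers that start at a set $A_0$ of $k$
distinct points. We show that every $c$-competitive algorithm, deterministic or
randomized, can be replaced by a \emph{strictly} $(2c-1)$-competitive one, and
that this loss is attained on a star. By the recent theorem of Coester,
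Koutsoupias and Zbysi\'nski, the Work Function Algorithm itself pays at most
$k\cdot\Opt+\min\{(k-1)\Opt,\cl(A_0)\}$, where $\cl(A_0)$ is the sum of the
pairwise distances in $A_0$. We prove that on general metric spaces both terms
of the minimum are optimal among all deterministic algorithms. The best strict
ratio is exactly $2k-1$. Moreover, \emph{every} $k$-point metric $A_0$ extends
to a space on which the best additive constant for ratio $k$ is exactly
$\cl(A_0)$.
\end{abstract}

\section{Introduction}

The guarantee of a \emph{$c$-competitive} online algorithm $\Alg$ has the form
$\Alg(\rho)\le c\cdot\Opt(\rho)+\beta$. It compares the cost of the algorithm
with the optimal offline cost on every request sequence $\rho$, and it involves
two parameters, the ratio $c$ and the additive constant $\beta$. The algorithm
is \emph{strictly} $c$-competitive if one can take $\beta=0$. Two extremal
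questions arise. How small can $c$ be when $\beta=0$? And how small can $\beta$
be when $c$ is optimal?

For the deterministic $k$-server problem, the optimal $c$ is now known. Manasse,
McGeoch and Sleator \cite{MMS90} proved a lower bound of $k$. Koutsoupias and
Papadimitriou \cite{KP95} showed that the Work Function Algorithm ($\WFA$)
\cite{CL92} is $(2k-1)$-competitive, and Coester, Koutsoupias and Zbysi\'nski
\cite{CKZ26} recently showed that it is $k$-competitive. Their additive constant
is $\cl(A_0)$, the sum of the pairwise distances in the initial configuration, a
quantity familiar from the analysis of Double Coverage \cite{CKPV91}. Strict
ratios were studied by Emek, Fraigniaud, Korman and Ros\'en \cite{EFKR10}. They
proved that $c$-competitiveness implies strict $2c$-competitiveness for a class
of deterministic algorithms, called robust, that includes $\WFA$. This gave the
strict ratio $4k-2$, which becomes $2k$ in view of \cite{CKZ26}. For randomized
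algorithms, a ratio of $O(\log^2k)$ with no additive term for distinct initial
positions is obtained in \cite{OAI26}.

In this paper we sharpen the theorem of \cite{EFKR10}, and we answer both
questions for deterministic algorithms on general metric spaces. As in
\cite{EFKR10}, the servers start at distinct points.

First, we replace $2c$ by $2c-1$ and dispense with robustness. On any metric
space, any deterministic or randomized $c$-competitive algorithm gives rise to a
strictly $(2c-1)$-competitive one that also keeps the original guarantee
(Theorem~\ref{thm:transfer}). The new algorithm is obtained by compactness; a
robust algorithm needs no modification. In particular, $\WFA$ is strictly
$(2k-1)$-competitive. This last bound is not stated in \cite{CKZ26}, but it can
also be deduced quickly from an inequality proved there, as we explain in
Corollary~\ref{cor:wfa}.

Second, we show that the passage from $c$ to $2c-1$ is exact on a star, both
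with and without randomization (Theorem~\ref{thm:star}). Hence the optimal
deterministic strict ratio is $2k-1$.

Third, we prove that every $k$-point metric $A_0$ is contained in a space on
which every deterministic $k$-competitive algorithm starting in $A_0$ has
additive constant at least $\cl(A_0)$ (Theorem~\ref{thm:additive}). Thus the
constant of \cite{CKZ26} is the smallest possible function of the initial
distances, at every value of these distances. Most of the work goes into this
theorem. Its proof also yields the whole worst-case tradeoff between the two
parameters for $\WFA$ (Corollary~\ref{cor:tradeoff}). We do not determine this
tradeoff for arbitrary algorithms when $k<c<2k-1$.

\section{Preliminaries}

Let $k\ge2$ and let $(V,\delta)$ be a metric space, finite or infinite. A
\emph{configuration} is a set of $k$ points. We write $D(X,Y)$ for the minimum
weight of a perfect matching between two configurations, and $X-x+r$ for
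$(X\setminus\{x\})\cup\{r\}$. For a finite set $S$, let
$\cl(S)=\sum_{\{x,y\}\subseteq S}\delta(x,y)$.

The initial configuration $A_0$ is common to the online and offline servers and
is omitted from the notation. The \emph{work function} $w_\rho(X)$ is the least
cost of serving $\rho$ and ending in $X$, and $\Opt(\rho)=\min_Xw_\rho(X)$. We
use the following standard facts (see \cite{BE}). Appending requests never
decreases the work function. If $r\in X$, then $w_{\rho r}(X)=w_\rho(X)$, and
otherwise
\begin{equation}\label{eq:rec}
w_{\rho r}(X)=\min_{x\in X}\{w_\rho(X-x+r)+\delta(x,r)\}.
\end{equation}
Furthermore,
\[
D(A_0,X)\le w_\rho(X)\le w_\rho(Y)+D(Y,X),\qquad
w_{\pi\rho}(X)\le w_\pi(A_0)+w_\rho(X).
\]

An algorithm is \emph{lazy} if it stays put when the request is covered, and
otherwise moves a single server, directly to the request. Postponing moves makes
any algorithm lazy without increasing its cost on any sequence, so we take all
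online algorithms to be lazy. Likewise, $w_\rho(X)$ is attained by a lazy
execution followed by a final move to $X$. We denote by $C_\rho$ the
configuration of the online algorithm after $\rho$. For a randomized algorithm
the adversary is oblivious, and $\Alg(\rho)$ is the expected cost. When the
servers occupy $k$ points of a given set of $k+1$ points, the remaining point is
called the \emph{hole}.

In configuration $X$, the algorithm $\WFA$ serves a request $r\notin X$ from a
point $x$ that attains the minimum in \eqref{eq:rec}. Following \cite{EFKR10},
call a lazy deterministic algorithm \emph{robust} if its move depends only on
its configuration, the request, and the work function modulo additive constants.
With ties broken by a fixed order on $V$, for instance, $\WFA$ is robust. The
next theorem holds however ties are broken.

\begin{theorem}[{\cite[Theorems 1.2 and 5.3]{CKZ26}}]\label{thm:ckz}
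On every metric space, if $X$ minimizes $w_\rho$, then
\[
\WFA(\rho)\le k\cdot\Opt(\rho)+\cl(A_0)-\cl(X)\le k\cdot\Opt(\rho)+\cl(A_0).
\]
\end{theorem}

\section{Strictly competitive algorithms}

This section establishes the following theorem.

\begin{theorem}\label{thm:transfer}
Fix a metric space and an initial configuration $A_0$. Let $c\ge1$, and let
$\Alg$ be a deterministic or randomized online algorithm with
$\Alg(\rho)\le c\cdot\Opt(\rho)+\beta$ for all $\rho$. Then there is an online
algorithm $\Alg^*$, deterministic if $\Alg$ is, such that for all $\rho$,
\[
\Alg^*(\rho)\le c\cdot\Opt(\rho)+\min\{\beta,\,(c-1)\Opt(\rho)\}.
\]
In particular, $\Alg^*$ is strictly $(2c-1)$-competitive. If $\Alg$ is robust,
one can take $\Alg^*=\Alg$.
\end{theorem}

For a configuration $X$, let $\sigma_X$ request each point of $X$ once. Long
repetitions of $\sigma_{A_0}$ are the \emph{anchors} of \cite{EFKR10}. We add two
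ideas to their use. We anchor at the final offline configuration before
returning to $A_0$, so that the online algorithm also pays for the return trip.
And we start the algorithm after a fictitious history on which it has already
used up its additive constant. The first lemma adapts the properties of anchors
from \cite{EFKR10}.

\begin{lemma}\label{lem:anchor}
For every sequence $\pi$ and configuration $X$:
\begin{enumerate}
\item[(a)] $\Pr[C_{\pi\sigma_X^m}\ne X]$ and $\E D(C_{\pi\sigma_X^m},X)$ tend to
$0$ as $m\to\infty$;
\item[(b)] for all large $m$, we have $w_{\pi\sigma_X^m}(Y)=w_\pi(X)+D(X,Y)$ for
every configuration $Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Lazy executions on $\pi\sigma_X^m$ stay in the finite set of points of $A_0$,
$\pi$ and $X$. Let $\ell$ and $R$ be the smallest and largest distances between
distinct points of this set. A lazy execution that reaches $X$ during
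$\sigma_X^m$ remains there. So one that does not end in $X$ moves during each
copy of $\sigma_X$, and pays at least $m\ell$.

The expected cost of $\Alg$ is at most $c\,w_\pi(X)+\beta$. Hence the
probability in (a) is $O(1/m)$. The distance in (a) is at most $kR$, so (a)
follows.

In (b), the inequality ``$\le$'' is clear. Consider a lazy execution that ends
in $X'$ and then moves to $Y$. If $X'=X$, it pays at least $w_\pi(X)+D(X,Y)$.
Otherwise it pays at least $m\ell+D(X',Y)\ge m\ell-kR+D(X,Y)$, which is no
smaller once $m\ell\ge kR+w_\pi(X)$.
\end{proof}

Define
\[
F(\pi,X)=\Alg(\pi)+\E D(C_\pi,X)-c\,w_\pi(X),\qquad F^*=\sup_\pi F(\pi,A_0).
\]
The empty sequence shows that $F^*\ge0$. By the triangle inequality, appending
requests cannot decrease $\Alg(\pi)+\E D(C_\pi,X)$. Therefore
\begin{equation}\label{eq:mono}
F(\pi\sigma_X^m,X)\ge F(\pi,X).
\end{equation}

\begin{lemma}\label{lem:F}
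The number $F^*$ is finite, and for all $\pi$ and $X$,
\[
F(\pi,X)\le F^*+\min\{\beta,(c-1)D(A_0,X)\}.
\]
\end{lemma}
\begin{proof}
Let $\pi'=\pi\sigma_X^m$ and $\epsilon_m=\E D(C_{\pi'},X)$, so that
$\epsilon_m\to0$. By \eqref{eq:mono} and the guarantee of $\Alg$, we have
$F(\pi,X)\le F(\pi',X)\le\beta+\epsilon_m$. Thus $F^*\le\beta$ and
$F(\pi,X)\le\beta\le F^*+\beta$. Moreover,
\begin{align*}
F^*\ge F(\pi',A_0)
&\ge\Alg(\pi')+D(X,A_0)-\epsilon_m-c\bigl(w_{\pi'}(X)+D(X,A_0)\bigr)\\
&=F(\pi',X)-2\epsilon_m-(c-1)D(A_0,X).
\end{align*}
Apply \eqref{eq:mono} and let $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
For $n\ge1$, choose $\pi_n$ with $F(\pi_n,A_0)\ge F^*-1/n$. By \eqref{eq:mono}
and Lemma~\ref{lem:anchor}(a), after appending an anchor we may also assume that
$\E D(C_{\pi_n},A_0)\le1/n$. Then
\[
\Alg(\pi_n)\ge c\,w_{\pi_n}(A_0)+F^*-2/n .
\]
Let $\Alg_n$ be the lazy version of the following algorithm: simulate $\Alg$ on
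$\pi_n$, move from $A_0$ to $C_{\pi_n}$, and follow $\Alg$ as it continues on
the real input. For all $\rho$ and $X$, Lemma~\ref{lem:F} gives
\begin{align}
\Alg_n(\rho)&\le\Alg(\pi_n\rho)-\Alg(\pi_n)+1/n\notag\\
&\le c\bigl(w_{\pi_n\rho}(X)-w_{\pi_n}(A_0)\bigr)+F(\pi_n\rho,X)-F^*+3/n\notag\\
&\le c\,w_\rho(X)+\min\{\beta,(c-1)D(A_0,X)\}+3/n.\label{eq:approx}
\end{align}
If $X$ minimizes $w_\rho$, then $D(A_0,X)\le w_\rho(X)=\Opt(\rho)$. So it
suffices to find a single algorithm that obeys the bound \eqref{eq:approx} for
all $n$.

Each $\rho$ has finitely many lazy executions. A lazy randomized algorithm is
specified by a distribution on these executions for each $\rho$, consistent
under taking prefixes; its moves are drawn from the conditional distributions.
The consistent families form a closed subset of a product of simplices, which is
compact by Tychonoff's theorem. The deterministic algorithms form a closed
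subset of it, and the cost on a fixed $\rho$ is continuous. The algorithms of
the required kind that obey \eqref{eq:approx} for all $\rho$ and $X$ therefore
form a nonempty compact set, which decreases with $n$. Take $\Alg^*$ in the
intersection.

Finally, let $\Alg$ be robust. By Lemma~\ref{lem:anchor}, a long enough anchor
at the end of $\pi_n$ gives $C_{\pi_n}=A_0$ and
$w_{\pi_n}=w_{\pi_n}(A_0)+D(A_0,\cdot)$. By \eqref{eq:rec}, $w_{\pi_n\rho}$ and
$w_\rho$ then differ by a constant for every $\rho$. Hence $\Alg_n=\Alg$ for all
$n$.
\end{proof}

\begin{corollary}\label{cor:wfa}
On every metric space,
\[
\WFA(\rho)\le k\cdot\Opt(\rho)+\min\{\cl(A_0),(k-1)\Opt(\rho)\}.
\]
In particular, $\WFA$ is strictly $(2k-1)$-competitive.
\end{corollary}
\begin{proof}
For robust tie-breaking, combine Theorems~\ref{thm:ckz} and~\ref{thm:transfer}.
For arbitrary tie-breaking, use the term $-\cl(X)$ in Theorem~\ref{thm:ckz}
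directly. Each server belongs to $k-1$ pairs, so
$\cl(A_0)-\cl(X)\le(k-1)D(A_0,X)\le(k-1)\Opt(\rho)$.
\end{proof}

\section{The optimal strict ratio}

Consider the star with a center $o$ and $k$ leaves. The leaves are at distance
$1$ from $o$ and $2$ from each other, and they form the initial configuration.
Let $H_k=1+1/2+\dots+1/k$.

\begin{theorem}\label{thm:star}
On this star, the optimal deterministic ratio is $k$, and the optimal
deterministic strict ratio is $2k-1$. The optimal randomized ratio is $H_k$, and
the optimal randomized strict ratio is $2H_k-1$.
\end{theorem}

The lower bounds adapt the star instance of online metric matching
\cite{KP93,KMV94}, with repeated requests to keep the servers in place. The
randomized upper bound is a variant of the marking algorithm \cite{FKL91}.

\begin{proof}
By Theorem~\ref{thm:transfer}, it suffices to prove the lower bounds on the
strict ratios and the upper bounds on the ordinary ones.

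For an ordering $x_1,\dots,x_k$ of the leaves, present the blocks
$(o\,x_1\cdots x_i)^{2k}$ for $i=0,\dots,k-1$. The optimal cost is $1$, attained
by moving the server from $x_k$ to $o$. Fix a lazy deterministic algorithm. Let
$h_i$ be its hole after block $i$ if that hole lies in $\{x_{i+1},\dots,x_k\}$.
Otherwise, let $h_i$ be the first element of this set in some order fixed in
advance. In both cases $h_i$ depends only on $x_1,\dots,x_i$.

If the second case ever occurs, then the algorithm has moved in all $2k$
repetitions within that block, and it pays at least $2k$. If not, it pays $1$ in
block $0$, and at least $2$ in block $i+1$ whenever $x_{i+1}=h_i$. So it always
pays at least
\[
1+2\,\bigl|\{\,0\le i\le k-2: x_{i+1}=h_i\,\}\bigr|.
\]
Choosing $x_{i+1}=h_i$ at each step makes this $2k-1$. For a uniformly random
ordering, its expectation is $1+\sum_{i=0}^{k-2}2/(k-i)=2H_k-1$. Averaging gives
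the lower bound for randomized algorithms.

The deterministic upper bound is known (\cite{MMS90}, or
Theorem~\ref{thm:ckz}). The randomized algorithm works in phases, each starting
with the hole at $o$. At the first request to $o$ in the phase, it declares all
leaves unmarked and moves the hole to a uniformly random leaf. From then on it
marks each requested leaf. When the hole is requested, it moves the hole to a
uniformly random unmarked leaf. If there is none, it moves the hole to $o$ and
the phase ends. The phases are determined by the input, and after the first
request to $o$ the hole is uniform among the unmarked leaves. Hence a phase
costs at most $1+\sum_{i=2}^k2/i+1=2H_k$ in expectation.

View the work function as a function of the hole. Suppose that at the start of a
phase it is $a$ at $o$ and $a+1$ at the leaves, as it is initially with $a=0$.
By \eqref{eq:rec}, it does not change until $o$ is requested. For the rest of
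the phase it is $a+2$ at $o$, $a+1$ at unmarked leaves, and $a+3$ at marked
leaves. So each complete phase raises the whole function by $2$, and the
expected cost is at most $H_k\cdot\Opt(\rho)+2H_k$.
\end{proof}

\section{The optimal additive constant}

We now turn to algorithms whose ratio is exactly $k$.

\begin{theorem}\label{thm:additive}
Every $k$-point metric space $A_0$ is contained in a metric space
$\mathcal M(A_0)$ with the following property. If a deterministic online
algorithm on $\mathcal M(A_0)$ starts in $A_0$ and satisfies
$\Alg(\rho)\le k\cdot\Opt(\rho)+\beta$ for all $\rho$, then $\beta\ge\cl(A_0)$.
\end{theorem}

By Theorem~\ref{thm:ckz}, this bound is attained by $\WFA$.

Let $A_0=\{a_1,\dots,a_k\}$ and let $\Delta$ be its diameter. Put $a_i=a_1$ for
$k<i\le2k$, and let $e(i,j)=\delta(a_i,a_j)$. We obtain $\mathcal M(A_0)$ by
attaching $2k$ rays to $A_0$, ray $i$ at $a_i$. Formally, ray $i$ consists of
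the points $(i,t)$ with $t>0$, together with $(i,0)=a_i$ when $i\le k$. The
distance between $(i,s)$ and $(j,t)$ is $|s-t|$ if $i=j$, and $s+e(i,j)+t$
otherwise.

Fix a lazy algorithm $\Alg$ as in the theorem. For a configuration $B$, define
\[
G(B)=\sup\{\Alg(\rho)-k\,w_\rho(B)+\cl(B): C_\rho=B\},
\]
where $\sup\emptyset=-\infty$. For a set $J$ of $k$ rays, let $G(J)$ be the
supremum of $G(B)$ over the configurations with one point on each ray of $J$.
The empty sequence gives $G(\{1,\dots,k\})\ge\cl(A_0)$. We shall prove that
$G(J)\le\beta$ when the rays of $J$ share their base, by gathering the servers
near that base. We then prove that $G(J)$ does not depend on $J$. In other
words, the adversary can drive the servers to rays of its choice with an
arbitrarily small loss.

Both arguments build on the adversary of \cite{MMS90}, which always requests the
hole and compares the algorithm with several offline executions at once.

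\begin{observation}\label{obs:visit}
Suppose that the servers of $\Alg$ lie in a set $S$ of $k+1$ points, and that
from now on the hole is always requested. Then each point of $S$ is the hole
infinitely often.
\end{observation}
\begin{proof}
Otherwise the requests eventually lie in a single configuration. The optimal
cost then stays bounded, while the cost of $\Alg$ tends to infinity.
\end{proof}

A \emph{position} consists of a sequence $\rho$, a set $S$ of $k+1$ points, a
hole $h\in S$ with $C_\rho=S-h$, and numbers $u(y)\ge w_\rho(S-y)$ for $y\in S$.
Its \emph{value} is
\[
\Gamma=\Alg(\rho)+\cl(S)-\sum_{y\in S-h}u(y).
\]
We use three operations.
\begin{description}
\item[Opening.] If $C_\rho=B$ and $r\notin B$, take $S=B+r$, $h=r$ and
$u(y)=w_\rho(B)+\delta(r,y)$. This is a position of value
$\Alg(\rho)-k\,w_\rho(B)+\cl(B)$.

\item[Requesting.] Request $h$, and reset $u(h)$ to
$\min_{y\ne h}\{u(y)+\delta(y,h)\}$. The algorithm serves the request from some
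$z$, which becomes the hole. By \eqref{eq:rec}, the result is a position. With
the new $u(h)$, the value has increased by $u(z)+\delta(z,h)-u(h)\ge0$. We call
this the \emph{gain}.

\item[Closing.] Since $w_\rho(S-h)\le u(h)$, every position satisfies
\[
G(S-h)\ge\Gamma-\sum_{y\in S-h}\bigl(u(h)+\delta(h,y)-u(y)\bigr).
\]
We call the sum the \emph{closing loss}.
\end{description}

\begin{lemma}\label{lem:outward}
Let the points of $B$ lie on distinct rays, and let $B'$ be obtained by moving
them outward along their rays. Then $G(B')\ge G(B)$.
\end{lemma}
\begin{proof}
It suffices to move one point $x$ to a point $r\neq x$. Take any $\rho$ with
$C_\rho=B$ and open at $r$. As $\delta(r,y)=\delta(r,x)+\delta(x,y)$ for
$y\in B$, we have $u(y)=u(x)+\delta(x,y)$ on $B$. After $r$ is requested, this
identity holds on all of $B+r$, and requests at points other than $x$ preserve
it. Request the hole until it reaches $x$. The value has not decreased, and the
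closing loss is zero.
\end{proof}

\begin{lemma}\label{lem:gather}
Let $J$ be a set of $k$ rays, and let $\eta>0$ satisfy $e(i,j)\le\eta$ for all
$i,j\in J$. Then $G(J)\le\beta+18k^2\eta$.
\end{lemma}
\begin{proof}
Put $\theta=3\eta$. By Lemma~\ref{lem:outward}, it suffices to bound $G(B_0)$
for $B_0=\{(i,L):i\in J\}$ with $L\ge2\theta$. Call the points of $B_0$
\emph{outer}. Call the points $(i,\eta)$, $i\in J$, \emph{inner}, and name them
$q_1,\dots,q_k$. The distance between two distinct points among these is within
$\theta$ of $0$, $L$ or $2L$, according as none, one or both are outer.

We bring the servers to the inner points in $k$ stages. At the start of stage
$j$, a sequence $\pi$ has left $\Alg$ in $B=\{q_1,\dots,q_{j-1}\}\cup Z$, where
$Z$ consists of $b=k-j+1$ outer points. Let $S=B+q_j$. We claim that there are a
sequence $\tau$ and a point $x\in Z$ with $C_{\pi\tau}=S-x$ and
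\begin{equation}\label{eq:stage}
\bigl[\Alg(\pi\tau)-k\,w_{\pi\tau}(S-x)\bigr]-\bigl[\Alg(\pi)-k\,w_\pi(B)\bigr]
\ge(k-1)L-5k\theta .
\end{equation}

Keep requesting the hole in $S$, and let $r_1=q_j,r_2,\dots$ be the successive
holes. Put $N_0=0$. For $n\ge1$, let $N_n$ be the least index such that
$r_{N_{n-1}+1},\dots,r_{N_n}$ include all of $Z$; it exists by
Observation~\ref{obs:visit}. Our candidates are $\tau_n=r_1\cdots r_{N_n-1}$ and
$x_n=r_{N_n}\in Z$. Delete the outer points from the walk $r_1,\dots,r_{N_n}$,
and write the length of the remaining walk as $(j-1)v_n$. Set $v_0=0$. For $j=1$
this length is zero, and we set $v_n=0$. Let $\Lambda=2L-3\theta>0$.

The online cost of $\tau_n$ is the length of the walk $r_1,\dots,r_{N_n}$. A
part of this walk that goes from an inner point $p$ through $s\ge1$ outer points
to an inner point $p'$ has length at least
$2sL-(s+1)\theta\ge\delta(p,p')+s\Lambda$. The final part, from the last inner
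point through $s$ outer points, has length at least $s\Lambda-L$. Outer points
occur at least $nb$ times, so
\begin{equation}\label{eq:on}
\Alg(\pi\tau_n)-\Alg(\pi)\ge(j-1)v_n+nb\Lambda-L .
\end{equation}

For $j\ge2$, consider $j-1$ offline executions that start in $B$ and keep $Z$
covered. We maintain that their holes are the $j-1$ inner points of $S$ other
than the latest inner request. Setting this up at $r_1$ costs each of them at
most $\theta$. When the latest inner request changes from $p$ to $p'$, the one
execution with hole $p'$ moves a server from $p$ to $p'$. By averaging, for each
$n\ge0$ some inner point $q\in S$ satisfies
\begin{equation}\label{eq:inner}
w_{\pi r_1\cdots r_{N_n}}(S-q)\le w_\pi(B)+\theta+v_n .
\end{equation}
For $n=0$ this holds with $q=q_j$, also when $j=1$. Apply \eqref{eq:inner} with
$n-1$ in place of $n$, and then move the server from $x_n$ to $q$. The rest of
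$\tau_n$ does not request $x_n$. Hence, if $j\ge2$ or $n=1$,
\begin{equation}\label{eq:off}
w_{\pi\tau_n}(S-x_n)\le w_\pi(B)+v_{n-1}+L+2\theta .
\end{equation}

Put $d_n=n\Lambda-v_n$. By \eqref{eq:on}, \eqref{eq:off} and $j-1+b=k$, the left
side of \eqref{eq:stage} for $(\tau_n,x_n)$ is at least
\[
(k-1)L-5k\theta+\bigl[k\,d_{n-1}-(j-1)d_n\bigr].
\]
If $j=1$, the bracket vanishes for $n=1$. If $j\ge2$ and the bracket were
negative for all $n\ge1$, then $d_1>0$ and $d_n>\frac{k}{j-1}d_{n-1}$. So $d_n$
would grow exponentially, whereas $d_n\le n\Lambda$. This proves
\eqref{eq:stage}.

Now take any $\pi$ with $C_\pi=B_0$ and run all $k$ stages. The guarantee of
$\Alg$ on the resulting sequence gives
\[
\beta\ge\Alg(\pi)-k\,w_\pi(B_0)+k(k-1)L-5k^2\theta .
\]
Since $\cl(B_0)\le k(k-1)L+k^2\theta$, we get $G(B_0)\le\beta+6k^2\theta$.
\end{proof}

In particular, $G(J)\le\beta+18k^2\Delta$ for every $J$. This crude bound will
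let us control the moves of the algorithm.

Fix a set $I$ of $k+1$ rays. An \emph{$I$-position} is a position in which $S$
has one point $(i,t_i)$ on each ray $i\in I$. We refer to these points by their
rays. On $I$-positions there is a fourth operation.
\begin{description}
\item[Pushing.] Move the hole $h$ outward along its ray by $p\ge0$, and add $p$
to $u(i)$ for every $i\ne h$. No request is made, and $S-h$ is unchanged. Each
other configuration $S-i$ moves by $p$, so the result is an $I$-position. Both
$\cl(S)$ and $\sum_{i\ne h}u(i)$ grow by $kp$, so the value is unchanged.
\end{description}
A \emph{step at $h$} is a push followed by a request to the pushed hole. To
describe its effect, put
\[
g_i=u(i)-t_i-\sum_{j\in I}t_j,\qquad \kappa_i=g_i+2t_i,
\]
and call $\kappa_i$ the \emph{key} of ray $i$. A step at $h$ changes neither
$g_i$ nor $\kappa_i$ for $i\ne h$. Substituting the distances $t_h+e(h,i)+t_i$
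into the definition of requesting, we see that after a step that takes the hole
from $h$ to $z$,
\begin{equation}\label{eq:step}
g_h=\min_{i\ne h}\{\kappa_i+e(h,i)\},\qquad
\text{gain}=\kappa_z+e(h,z)-g_h .
\end{equation}
Similarly, in any $I$-position with hole $h$,
\begin{equation}\label{eq:loss}
\text{closing loss}=\sum_{i\ne h}\bigl(\kappa_h+e(h,i)-g_i\bigr).
\end{equation}
The new $g_h$ in \eqref{eq:step} does not depend on the length of the push. By
choosing that length, we can therefore give the new key $\kappa_h$ any value
that is at least $g_h+2t_h$, with $t_h$ taken before the push.

\begin{lemma}\label{lem:sweep}
Take any $I$-position and any $\varphi:I\to\mathbb R$. Let $\kappa^-$ and
$\kappa^+$ be the smallest and largest keys of the rays other than the hole. For
all sufficiently large $U$, one can perform $k$ steps, where a step at $h$ sets
$\kappa_h=U+\varphi(h)$, and the following hold.
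\begin{enumerate}
\item[(a)] The $k+1$ successive holes lie on distinct rays.
\item[(b)] In each step, the minimum in \eqref{eq:step} is attained at a ray
that the hole has not yet visited.
\item[(c)] The closing loss of the final position is at most
$k(\kappa^+-\kappa^-+\Delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
First consider an arbitrary sequence of steps from the given position. Call a
ray \emph{fresh} if no step has yet been made at it. By induction, every step at
a ray $h$ yields $\kappa_h\ge g_h\ge\kappa^-$. If some ray other than $h$ is
fresh, the step also yields $g_h\le\kappa^++\Delta$. By \eqref{eq:loss}, whenever
the hole arrives at the only remaining fresh ray, the closing loss is at most
$K=k(\kappa^+-\kappa^-+\Delta)$.

Let $U+\min\varphi\ge\kappa^++\Delta+2\max_it_i$, with the $t_i$ taken from the
given position. As long as the hole moves only to fresh rays, the prescribed
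steps are feasible and satisfy (b). Suppose that one of the $k$ steps takes the
hole to a ray that is not fresh, and consider the first such step. Its gain is
at least $U+\min\varphi-\kappa^+-\Delta$, and a fresh ray still exists. From
then on, request the hole without pushing until it arrives at the only remaining
fresh ray $h$. This happens by Observation~\ref{obs:visit}. If $\Gamma$ is the
value of the given position, closing gives
\[
G(I-h)\ge\Gamma+U+\min\varphi-\kappa^+-\Delta-K .
\]
For large $U$ this exceeds $\beta+18k^2\Delta$, contrary to
Lemma~\ref{lem:gather}. So (a) holds, and with it (b) and (c).
\end{proof}

We call these $k$ steps a \emph{$\varphi$-sweep}. After a $\varphi$-sweep, the
keys of all rays other than the hole agree with $\varphi$ up to a common
constant. Each sweep can thus be used to prepare the next one.

\begin{lemma}\label{lem:exchange}
For all $x,x'\in I$, we have $G(I-x)\ge G(I-x')$.
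\end{lemma}
\begin{proof}
Assume that $G(I-x')>-\infty$, and let $\Gamma^*$ be the supremum of the values
of all $I$-positions. Opening at a point of ray $x'$ shows that
$\Gamma^*\ge G(I-x')$. Moreover, $\Gamma^*$ is finite. Indeed, from any
$I$-position perform two $0$-sweeps. The second starts with $\kappa^-=\kappa^+$,
so it ends with closing loss at most $k\Delta$. Values never decrease, and hence
$\Gamma^*\le\beta+18k^2\Delta+k\Delta$.

Fix $0<\epsilon<1$, and start from an $I$-position of value greater than
$\Gamma^*-\epsilon$. \emph{Every subsequent step then has gain less than
$\epsilon$.} We use this to lead the hole to $x$ with a small closing loss.

Order $I$ as $y_0,\dots,y_k$, working backward from $y_k=x$. For $j=k,\dots,1$,
let $y_{j-1}$ minimize $e(y,y_j)-e(y,x)$ over
$y\in I\setminus\{y_j,\dots,y_k\}$. Put $\varphi(y_0)=0$ and
\[
\varphi(y_j)=e(y_{j-1},x)-e(y_{j-1},y_j)-(k-j)\epsilon\qquad(1\le j\le k).
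\]
Then $\varphi(x)=0$. By the choice of $y_{j-1}$, for $0\le i<j\le k$,
\begin{equation}\label{eq:order}
\varphi(y_j)+e(y_i,y_j)\ge e(y_i,x)-(k-j)\epsilon,
\quad\text{with equality if }j=i+1 .
\end{equation}
Also let $\psi$ be $\Delta+1$ at $y_0$ and $0$ elsewhere.

Perform a $\psi$-sweep, and if it ends at $y_0$, perform another one. A sweep
does not end where it starts, so the hole is now different from $y_0$. Next,
perform a $\varphi$-sweep. If its hole moved to $y_0$ while some other ray was
still unvisited, the gain would be at least $1$, by \eqref{eq:step} and the
choice of $\psi$. So this sweep ends at $y_0$. At this point
$\kappa_{y_j}=U+\varphi(y_j)$ for $1\le j\le k$, for some $U$.

Finally, perform a $0$-sweep. We claim that its holes are $y_0,\dots,y_k$, in
this order. Suppose that the holes so far are $y_0,\dots,y_i$, with $i<k$. By
Lemma~\ref{lem:sweep}(b) and \eqref{eq:order}, the step at $y_i$ yields
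\[
g_{y_i}=\min_{j>i}\{U+\varphi(y_j)+e(y_i,y_j)\}=U+e(y_i,x)-(k-i-1)\epsilon .
\]
By Lemma~\ref{lem:sweep}(a), the next hole is some $y_j$ with $j>i$. By
\eqref{eq:order}, the gain is at least $(j-i-1)\epsilon$. Hence $j=i+1$, proving
the claim.

The sweep therefore ends at $x$, whose key is still $U$. By \eqref{eq:loss}, the
closing loss is $\sum_{i=0}^{k-1}(k-i-1)\epsilon=\binom k2\epsilon$. Thus
$G(I-x)\ge\Gamma^*-\epsilon-\binom k2\epsilon$, and the lemma follows as
$\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
Use Lemma~\ref{lem:exchange} to exchange the rays $1,\dots,k$ for the rays
$k+1,\dots,2k$, one at a time. The latter rays share their base, so
Lemma~\ref{lem:gather} applies to them with every $\eta>0$. Therefore
\[
\cl(A_0)\le G(\{1,\dots,k\})\le G(\{k+1,\dots,2k\})\le\beta.\qedhere
\]
\end{proof}

For any given $\beta<\cl(A_0)$, a finite subspace of $\mathcal M(A_0)$ already
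rules out the additive constant $\beta$. Indeed, by the compactness used in the
proof of Theorem~\ref{thm:transfer}, finitely many request sequences suffice to
defeat all lazy deterministic algorithms.

For the Work Function Algorithm, the construction in Lemma~\ref{lem:gather} also
settles the range between the two extremes.

\begin{corollary}\label{cor:tradeoff}
Let $c,\gamma\ge0$. The inequality
$\WFA(\rho)\le c\cdot\Opt(\rho)+\gamma\cl(A_0)$ holds for all metric spaces, all
$A_0$ and all $\rho$ if and only if $c\ge k$ and $c+(k-1)\gamma\ge2k-1$.
\end{corollary}
\begin{proof}
For sufficiency, bound the minimum in Corollary~\ref{cor:wfa} by the convex
combination that gives weight $\min\{\gamma,1\}$ to $\cl(A_0)$. The condition
$c\ge k$ is necessary by \cite{MMS90}.

For the other condition, take $k$ rays with a common base, and use the notation
of the proof of Lemma~\ref{lem:gather} with $\Alg=\WFA$ and initial
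configuration $B_0$. Before each stage, append an anchor at the current
configuration $B$. The algorithm does not move, and by
Lemma~\ref{lem:anchor}(b) we may assume that $w_\pi=w_\pi(B)+D(B,\cdot)$. In
every stage, use the candidate $n=1$.

Suppose that $j\ge2$. Consider the first request $r$ of the stage that is served
from an outer point $z$, and let $w$ be the work function just after it. The
point $r$ is inner. By the definition of $\WFA$,
\[
w(S-r)=w(S-z)+\delta(z,r)\ge w_\pi(B)+2(L-\theta).
\]
On the other hand, \eqref{eq:inner} and monotonicity give
$w(S-r)\le w(S-q)+\theta\le w_\pi(B)+v_1+2\theta$. So $v_1\ge2L-4\theta$.

By \eqref{eq:on}, every stage, including the first, now costs $\WFA$ at least
$(2k-1)L-4k\theta$. By \eqref{eq:off}, the optimal cost of all $k$ stages is at
most $k(L+2\theta)$. Since $\cl(B_0)=k(k-1)L$, letting $\eta\to0$ with $L$ fixed
gives $2k-1\le c+(k-1)\gamma$.
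\end{proof}

\end{document}
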